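# A Shared Trunk Regularizes Physics-Informed Deep Inverse Operator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-Informed Deep Inverse Operator Networks (PI-DIONs) expand the solution of a PDE and its unknown source in one learned basis, the trunk. They are trained without labels, and their loss has no regularization term although the inverse problem is ill-posed. We ask whether sharing the trunk is itself a regularizer. For the elliptic inverse source problem with measurements in $L^2(\Omega)$, we prove that it is, below a sharp threshold of the loss. Below the threshold, every network satisfies a Hölder stability estimate with optimal exponent and with a constant independent of the width, the sample size and the weights. Above the threshold, the source error is unbounded. With separate trunks, it is unbounded arbitrarily close to the infimum of the loss. For Gaussian random sources, the loss can almost surely be brought below the threshold if and only if the trunk width does not exceed the number of samples. We also show that the unsupervised minimizer is asymptotically as accurate as spectral truncation, and that the same threshold separates bounded from unbounded errors for internal measurements.

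## 1 Introduction

Operator learning replaces the repeated solution of a PDE by the evaluation of a trained network. In a DeepONet (Lu et al., 2021), a trunk network supplies basis functions and a branch network supplies their coefficients. Cho & Son (2024) adapted this design to inverse problems for which no labels are available. Their PI-DION has one branch for the solution and one for the unknown source, and both use the same trunk. It is trained on a data misfit and a PDE residual alone.

For an ill-posed problem, such a loss does not ordinarily control the error, and existing analyses add something to restore control. Zhang et al. (2023) measure the misfit in a stronger norm, Zhang & Liu (2023) assume analyticity, and Jiao et al. (2026) penalize the gradient of the source. Cen et al. (2025) survey the conditional stability estimates behind such results, which need an a priori bound on the prediction as well as on the truth. Cho & Son (2024) transfer estimates for a single instance to a distribution of instances, so the sharing of the trunk plays no role in their stability analysis.

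Stability can also come from a finite-dimensional subspace that is fixed before inversion. Aspri et al. (2020) build one from labeled pairs, and Burman et al. (2024) build one from samples of the unknown boundary data. Even then, projection methods need not converge (Seidman, 1980). A trunk offers less protection, because it is optimized together with the coefficients and may oscillate arbitrarily fast.

This paper asks whether using the *same* trunk twice prevents such oscillations. The contributions are as follows:

- We identify a sharp threshold for the loss. Below it, a Hölder estimate holds with no penalty and no a priori bound on the network. Above it, or with separate trunks, the error is unbounded (Theorem 1).
- For $N$ Gaussian samples and trunk width $p$, the threshold almost surely exceeds the minimum of the loss exactly when $p\le N$ (Theorem 2).
- We bound the error of the unsupervised minimizer by that of spectral truncation (Proposition 1), and we extend the boundedness threshold to measurements on any open subset (Proposition 2).

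## 2 PI-DIONs with a shared trunk

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain and let $H=L^2(\Omega)$. We recover $f$ in
$$Au=f$$
from a measurement $y$ of $u$. Here $A$ is self-adjoint, with an orthonormal eigenbasis $\phi_k$ and eigenvalues $0<a_1\le a_2\le\cdots\to\infty$. The model case is the Helmholtz operator of Cho & Son (2024), namely $A=1-\Delta$ with the Neumann condition. Except in Section 4.3, the measurement domain is $\Omega$.

A PI-DION of width $p$ predicts the solution and the source by
$$u(x)=\sum_{h=1}^p b_{\eta,h}(y)\,t_{\theta,h}(x),\qquad s(x)=\sum_{h=1}^p b_{\zeta,h}(y)\,t_{\theta,h}(x).$$
We build the boundary condition into the trunk, so that $t_{\theta,h}\in D(A)$.

**Notation.** We identify $N$ functions $u^{(i)}$ with the operator $U:\mathbb R^N\to H$ whose columns are $u^{(i)}/\sqrt N$. Its Hilbert–Schmidt norm satisfies $\|U\|^2=\frac1N\sum_i\|u^{(i)}\|^2$. The case $N=\infty$ denotes a population with law $\mu$. Then $\mathbb R^N$ is replaced by $L^2(\mu)$, we set $Uq=\int q\,u\,d\mu$, and $\|U\|^2=\int\|u\|^2d\mu$.

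The norm of $\mathbb R^N$ or $L^2(\mu)$ is written $|\cdot|$. We put $U_k=U^*\phi_k$ and $(v\otimes q)e=\langle q,e\rangle v$. Spectral projections of $A$ are written $\Pi_{\le\Lambda}$, $\Pi_{>\Lambda}$, and so on.

Let $F$ collect the true sources, with $\|F\|<\infty$. Let $Y$ collect the measurements, with
$$\|Y-Y^0\|\le\delta,\qquad Y^0=A^{-1}F.$$
Dividing $\lambda_1\mathcal L_{physics}+\lambda_2\mathcal L_{data}$ by $\lambda_2$ and integrating exactly in space gives the loss
$$\mathcal L(U,S)=\|U-Y\|^2+\tau\|AU-S\|^2,\qquad \tau=\lambda_1/\lambda_2>0.$$

Let $\mathcal X$ be the Hilbert space of pairs with $\|AU\|^2+\|S\|^2<\infty$. Whatever its depth and weights, a PI-DION of width $p$ has its output in
$$\mathcal M_p=\{(U,S)\in\mathcal X:\ \dim(\operatorname{ran}U+\operatorname{ran}S)\le p\}.$$

Conversely, branch networks can take arbitrary values at finitely many distinct inputs. For such inputs, network outputs are therefore dense in $\mathcal M_p$ whenever trunk networks are dense in $D(A)$. In the model case on the unit square, this holds for tanh networks of $(\cos\pi x_1,\cos\pi x_2)$, since the cosine eigenfunctions are polynomials in these variables. We therefore work on $\mathcal M_p$.

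**Definition 1.** The minimal loss and the threshold are
$$\mathcal L_*=\inf_{\mathcal M_p}\mathcal L,\qquad \mathcal L_\sharp=\inf\{\mathcal L(U,S):(U,S)\in\mathcal M_p,\ \operatorname{rank}U<p\}.$$

Thus $\mathcal L_\sharp$ is the best loss available when the predicted solutions leave one direction of the trunk unused. The predicted sources may still use it. Let $\sigma_j(Y)$ be the singular values of $Y$. The Eckart–Young theorem gives the lower bounds below, and truncating $(Y,AY)$ to its first modes gives the upper bounds:
$$\sum_{j\ge p}\sigma_j(Y)^2\le\mathcal L_\sharp\le\sum_{k\ge p}|Y_k|^2,\qquad \sum_{j>p}\sigma_j(Y)^2\le\mathcal L_*\le\sum_{k>p}|Y_k|^2. \tag{1}$$

## 3 Stability estimates without a priori bounds

The analysis has three parts. We first show that $\mathcal L_\sharp$ separates stability from instability. We then determine when the loss can go below $\mathcal L_\sharp$. Finally, we bound the error in terms of the width. Complete proofs are in Appendix A.

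### 3.1 Stability estimate below the threshold

**Informal statement.** If the loss is below $\mathcal L_\sharp$, every direction of the trunk is needed to fit the measurements. No direction is then free to carry a large oscillation in the source.

**Theorem 1.** *Let $1\le N\le\infty$ and $p\ge1$.*

*(a) Suppose that $(U,S)\in\mathcal M_p$ satisfies*
$$\mathcal L(U,S)<\mathcal L_\sharp-4\delta^2, \tag{2}$$
*and put $\varepsilon=\sqrt{\mathcal L(U,S)}+\delta$. Then $\|U-Y^0\|\le\varepsilon$, and for every $\Lambda\ge\tau^{-1/2}$,*
$$\|S-F\|\le100\left(\Lambda\varepsilon+\|\Pi_{>\Lambda}F\|+\frac{\|F\|}{\sqrt\tau\,\Lambda}\right). \tag{3}$$

*(b) For every $\ell>\mathcal L_\sharp$, the error $\|S-F\|$ is unbounded on $\{(U,S)\in\mathcal M_p:\mathcal L(U,S)<\ell\}$.*

*(c) Consider separate trunks of widths $p_1,p_2\ge1$, that is, all pairs in $\mathcal X$ with $\operatorname{rank}U\le p_1$ and $\operatorname{rank}S\le p_2$. In this class, the error is unbounded on every nonempty set $\{\mathcal L<\ell\}$.*

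The proof of (a) first damps the modes in which $U$ is much larger than the data. The decrease in the loss then bounds both the frequencies in the damped trunk space and its failure to be invariant under $A$. The argument behind the $\sin\Theta$ theorem of Davis & Kahan (1970) controls the remaining high frequencies.

Choosing $\Lambda=\max(1,\tau^{-1/2})(E/\varepsilon)^{1/(1+\nu)}$ in (3) gives a Hölder estimate.

**Corollary 1.** *Suppose that (2) holds, that $\|A^\nu F\|\le E$ for some $0<\nu\le1$, and that $\varepsilon\le E$. Then*
$$\|S-F\|\le C\,E^{\frac1{1+\nu}}\,\varepsilon^{\frac\nu{1+\nu}},$$
*where $C$ depends only on $\tau$ and $a_1$.*

Classical interpolation gives this rate under the additional hypothesis $\|A^\nu S\|\le E$ (see Engl et al., 1996). Here only the true sources are assumed smooth. Section 4.2 shows that the exponent is optimal and cannot exceed $1/2$, however smooth they are.

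**Remark 1.** By (1), condition (2) holds whenever
$$\mathcal L(U,S)+4\delta^2<\sum_{j\ge p}\sigma_j(Y)^2. \tag{4}$$
The right side is the residual of an uncentered principal component analysis of the measurements with $p-1$ components. Thus (4) can be checked without labels. Since Theorem 1 is deterministic, it may be checked on test inputs as well as on training inputs.

### 3.2 The threshold and the number of samples

Theorem 1(a) is useful only if $\mathcal L_*<\mathcal L_\sharp$. This inequality plays the role of the strict inequalities in concentration-compactness (Lions, 1984). The next result determines when it holds.

**Theorem 2.** *Let the sources be drawn independently from a Gaussian measure $\mu$ on $H$ with injective covariance, and let $Y=Y^0$.*

*(a) If $p>N$, then $\mathcal L_*=\mathcal L_\sharp$.*

*(b) If $p\le N<\infty$, then almost surely $\mathcal L_*<\mathcal L_\sharp$, and $\mathcal L$ has a unique minimizer in $\mathcal M_p$.*

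*(c) If $N=\infty$, then $\mathcal L_*<\mathcal L_\sharp$ for every $p$.*

The sources need no smoothness beyond $L^2$, and the covariance need not commute with $A$. Both $\sqrt{\mathcal L_*}$ and $\sqrt{\mathcal L_\sharp}$ are $1$-Lipschitz in $Y$. Hence, in cases (b) and (c), estimate (3) holds for all sufficiently accurate minimizers once the noise is small enough. In case (a), there are minimizing sequences whose error tends to infinity.

Deducing generic uniqueness from differentiability of the optimal value is a standard device (see Friedland & Ottaviani, 2014). Generic avoidance of degenerate approximants is known for complex algebraic varieties in finite dimensions (Qi et al., 2020). Our problem is real and infinite-dimensional, and the data enter only through $U$, so we argue directly. A minimizer with $\operatorname{rank}U<p$ satisfies too many orthogonality conditions, and we show that they cannot hold on a set of data of positive measure.

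### 3.3 Approximation theorem for unsupervised PI-DIONs

Universal approximation shows that accurate networks exist. The following result shows that minimizing the loss selects one.

**Proposition 1.** *Let $1\le N\le\infty$ and $Y=Y^0$. Then $\mathcal L$ attains its minimum on $\mathcal M_p$, and every minimizer satisfies*
$$\|S-F\|^2\le\Big(1+\frac1{\tau a_{p+1}^2}\Big)\sum_{k>p}|F_k|^2. \tag{5}$$
*If $a_p\ge\tau^{-1/2}$, then every $(U,S)\in\mathcal M_p$ with $\mathcal L(U,S)<\mathcal L_\sharp$ satisfies*
$$\|S-F\|\le200\Big(\sum_{k\ge p}|F_k|^2\Big)^{1/2}+\frac{100\|F\|}{\sqrt\tau\,a_p}. \tag{6}$$

## 4 Examples

In this section, $A=1-\Delta$ with the Neumann condition.

### 4.1 Helmholtz equation: Gaussian sources

Let $\mu$ be the centered Gaussian measure with covariance $A^{-\alpha}$, where $\alpha>d/2$. Take $N=\infty$ and $\delta=0$. The $Y_k$ are orthogonal, so the bounds in (1) coincide:
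$$\mathcal L_*=\sum_{k>p}a_k^{-2-\alpha},\qquad \mathcal L_\sharp-\mathcal L_*=a_p^{-2-\alpha}.$$
Since $a_k\asymp k^{2/d}$, stability sets in when the loss is minimized to a relative accuracy of order $1/p$. By the law of large numbers, the criterion (4) is almost surely attainable for all large finite $N$.

Any DeepONet of width $p$, even one trained with labels, has mean squared error at least $\sum_{k>p}a_k^{-\alpha}$. This follows from the Eckart–Young theorem (see Lanthaler et al., 2022). By (5), the unsupervised minimizer attains this bound up to a factor that tends to $1$ as $p\to\infty$. If $\alpha\le2+d/2$ and $a_p\ge\tau^{-1/2}$, then (6) shows that every network below the threshold attains it up to a constant.

### 4.2 Helmholtz equation: Sharpness of the estimates

**The exponent.** Take $N=p=1$, $\delta=0$ and $F=\frac E2(a_1^{-\nu}\phi_1+a_k^{-\nu}\phi_k)$ with $k>1$. Let $(U,S)$ be the $\phi_1$-component of $(Y,F)$. Then $\mathcal L<\|Y\|^2=\mathcal L_\sharp$ and $\varepsilon=\frac E2a_k^{-1-\nu}$. The error is exactly $(E/2)^{1/(1+\nu)}\varepsilon^{\nu/(1+\nu)}$, and $\varepsilon\to0$ as $k\to\infty$.

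**Saturation at $1/2$.** Take $N=p=2$ and $\delta=0$. Set
$$\bar a=\frac{a_1+a_2}2,\qquad \gamma=\frac{a_2-a_1}2>0,\qquad y_\pm=\frac{\phi_2\pm\phi_1}{\sqrt2}.$$
Let $Y$ have columns $y_+$ and $ry_-$, where $0<r<1$. Then $\mathcal L_\sharp\ge r^2$ by (1). For large $k$, define
$$\xi^2=\frac{r\gamma}{2\sqrt\tau},\qquad u=y_++\frac{\xi\phi_k}{a_k-\bar a},\qquad v=\gamma y_-+\xi\phi_k,$$
with $\xi>0$. Since $Au=\bar au+v$, the pair $U=(u,tv)$, $S=(Au,0)$ lies in $\mathcal M_2$. For the best $t$, its loss is
$$r^2+\frac{\xi^2}{(a_k-\bar a)^2}-\frac{r^2\gamma^2}{\|v\|^2+\tau\|Av\|^2}=r^2-\frac{(3+o(1))\xi^2}{a_k^2}\qquad(k\to\infty).$$
Thus (2) holds and $\varepsilon<r$ for large $k$, whereas
$$\|S-F\|\ge\xi\ge\Big(\frac{\gamma\varepsilon}{2\sqrt\tau}\Big)^{1/2}.$$
These sources involve only two eigenfunctions. Letting $r\to0$ shows that the exponent cannot exceed $1/2$ and that the last term of (3) cannot be dropped.

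**The noise margin.** Take $N=p=1$, $F=0$ and $Y=\delta\phi_k$. The pair $(Y,AY)$ has loss $0=\mathcal L_\sharp-\delta^2$ and error $\delta a_k$. A margin of order $\delta^2$ in (2) is therefore necessary.

### 4.3 Helmholtz equation: Internal measurement

Let $\Omega_m\subset\Omega$ be open and nonempty. Extend the measurements by zero outside $\Omega_m$, replace the data term by $\|\mathbf 1_{\Omega_m}U-Y\|^2$, and define $\mathcal L_*$ and $\mathcal L_\sharp$ with this loss. Every source $A\chi$ with $\chi\in C_c^\infty(\Omega\setminus\overline{\Omega_m})$ is now invisible. The threshold nevertheless persists.

**Proposition 2.** *Let $N<\infty$. The error $\|S-F\|$, measured on all of $\Omega$, is bounded on $\mathcal M_p\cap\{\mathcal L\le\ell\}$ if $\ell<\mathcal L_\sharp$, and unbounded if $\ell>\mathcal L_\sharp$.*

*Suppose in addition that the measurements are exact and that $\operatorname{ran}F$ is the span of $p$ linearly independent eigenfunctions of $A$. Then $\mathcal L_*=0<\mathcal L_\sharp$, and $\mathcal L(U,S)\to0$ in $\mathcal M_p$ implies $\|S-F\|\to0$.*

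The network is not told which eigenfunctions occur.

## 5 Discussion

Sharing the trunk determines whether the PI-DION loss controls the source. With separate trunks, it never does. With one trunk, it does below $\mathcal L_\sharp$, and for Gaussian sources this region is almost surely nonempty exactly when $p\le N$. In particular, widening the trunk beyond the number of samples destroys stability.

The results concern a linear self-adjoint equation, exact boundary conditions and exact spatial integration. For finite $N$, they bound the error on the inputs at which the loss is evaluated. They do not assert that a particular optimizer reaches the threshold. For internal measurements, we have not determined whether $\mathcal L_*<\mathcal L_\sharp$ almost surely when $p\le N$. That question and the nonlinear Darcy problem remain open.

## Appendix A. Proof of theorems

Two facts are used throughout. First, the loss splits over the modes:
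$$\mathcal L=\sum_k\ell_k,\qquad \ell_k=|U_k-Y_k|^2+\tau|a_kU_k-S_k|^2.$$
Second, applying one linear map of $H$ to both $U$ and $S$ increases neither $\operatorname{rank}U$ nor $\dim(\operatorname{ran}U+\operatorname{ran}S)$.

### A.1 Proof of Theorem 1

Suppose that $(U,S)\in\mathcal M_p$ has loss below $\mathcal L_\sharp$. Then $V=\operatorname{ran}U\subset D(A)$ has dimension $p$, so it contains $\operatorname{ran}S$. Let $P$ be the orthogonal projection onto $V$, and define
$$T=PA|_V,\qquad R=(I-P)A|_V,\qquad [v]^2=\|v\|^2+\tau\|Rv\|^2.$$
The operator $T$ is symmetric and positive.

**Lemma 1.** *If $\mathcal L(U,S)+\rho^2\le\mathcal L_\sharp$ with $\rho>0$, then for every $v\in V$,*
$$|Y^*v|\ge\rho[v],\qquad [v]\le\Big(1+\frac{\sqrt{\mathcal L(U,S)}}\rho\Big)\|v\|.$$

*Proof.* Choose a $[\cdot]$-orthonormal basis $v_1,\dots,v_p$ of $V$ for which the vectors $c_i=Y^*v_i$ are mutually orthogonal. For $U'=\sum_iv_i\otimes b_i$, the pair $(U',PAU')$ lies in $\mathcal M_p$ and has loss
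$$\|U'-Y\|^2+\tau\|RU'\|^2=\|Y\|^2-\sum_i|c_i|^2+\sum_i|b_i-c_i|^2.$$
The minimum is attained at $U_V=\sum_iv_i\otimes c_i$. It is at most $\mathcal L(U,PAU)\le\mathcal L(U,S)$. Deleting the $i$-th term of $U_V$ raises the loss by $|c_i|^2$ and leaves rank less than $p$. Hence $|c_i|\ge\rho$ for every $i$, which is the first inequality.

For $v=\sum_i\alpha_iv_i$, put $q=\sum_i\alpha_ic_i/|c_i|^2$. Then $U_Vq=v$, $|q|\le[v]/\rho$ and $\langle v,Yq\rangle=[v]^2$. Consequently,
$$[v]^2=\|v\|^2+\langle v,(Y-U_V)q\rangle\le\|v\|[v]+\|v\|\sqrt{\mathcal L(U,S)}\,\frac{[v]}\rho.\qquad\square$$

**Proof of (a).** The bound on $U-Y^0$ is the triangle inequality. If $\varepsilon=0$, then $S=AU=F$. Assume $\varepsilon>0$, and let $\mathcal B$ denote the expression in parentheses in (3).

*Step 1: damping.* Define
$$\mathcal I=\{k:|U_k|>4|Y_k|\},\qquad b=\Big(\sum_{k\in\mathcal I}|U_k|^2\Big)^{1/2}.$$
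For $k\in\mathcal I$, we have $|U_k-Y_k|\ge\frac34|U_k|$ and
$$|\tfrac12U_k-Y_k|^2-|U_k-Y_k|^2=-\tfrac34|U_k|^2+\langle U_k,Y_k\rangle\le-\tfrac12|U_k|^2.$$
Obtain $(\tilde U,\tilde S)\in\mathcal M_p$ by halving $U_k$ and $S_k$ for all $k\in\mathcal I$. Then
$$b^2\le\tfrac{16}9\mathcal L(U,S),\qquad \mathcal L(\tilde U,\tilde S)\le\mathcal L(U,S)-\tfrac12b^2.$$
Define $\rho>0$ by $\rho^2=\min\{\mathcal L_\sharp-\mathcal L(\tilde U,\tilde S),\,4\varepsilon^2\}$. By (2) and the last display, $\rho^2\ge b^2/2+4\delta^2$. Therefore
$$\delta\le\rho/2,\qquad b+4\delta\le\sqrt6\,\rho\le3\rho,\qquad \rho\le2\varepsilon. \tag{7}$$

From now on, $V,T,R$ refer to $(\tilde U,\tilde S)$. Lemma 1 and (7) give
$$|(Y^0)^*v|\ge\frac\rho2[v]\quad(v\in V),\qquad \|R\|_{op}\le\frac{3\varepsilon}{\rho\sqrt\tau}. \tag{8}$$

*Step 2: the largest eigenvalue of $T$.* Let $\vartheta=\|T\|_{op}$. We claim that
$$\vartheta\rho\le4\mathcal B. \tag{9}$$
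If $\vartheta\le2\Lambda$, this follows from $\rho\le2\varepsilon$. Otherwise, choose $v\ne0$ with $Tv=\vartheta v$. Then $(A-\vartheta)v=Rv$, so $\|\Pi_{\le\Lambda}v\|\le\|Rv\|/\Lambda$. Since $Rv\perp\operatorname{ran}\tilde U$,
$$\vartheta\,(Y^0)^*v=F^*v-(Y^0-\tilde U)^*Rv.$$
Split $F^*v$ at the frequency $\Lambda$, and use $\|Y^0-\tilde U\|\le\varepsilon$ and $\tau^{-1/2}\le\Lambda$. This gives
$$\vartheta\,|(Y^0)^*v|\le\|\Pi_{>\Lambda}F\|\,\|v\|+\Big(\frac{\|F\|}\Lambda+\varepsilon\Big)\|Rv\|\le\mathcal B\,[v].$$
Together with (8), this proves (9).

*Step 3: high frequencies.* Put $\Lambda'=\vartheta+12\Lambda\varepsilon/\rho$, which exceeds $\Lambda$ by (7). Let $\kappa$ be the operator norm of $\Pi_{>\Lambda'}$ restricted to $V$. For a unit vector $v\in V$,
$$\Lambda'\|\Pi_{>\Lambda'}v\|\le\|\Pi_{>\Lambda'}(Tv+Rv)\|\le\kappa\vartheta+\|R\|_{op}.$$
Taking the supremum over $v$ and using (8), we obtain
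$$\kappa\le\frac{\|R\|_{op}}{\Lambda'-\vartheta}\le\frac1{4\sqrt\tau\Lambda}\le\frac14.$$
We have $|S_k|\le2|\tilde S_k|$, $\operatorname{ran}\tilde S\subset V$ and $\|\tilde S\|\le\|S\|$. Hence
$$\|\Pi_{>\Lambda'}S\|\le2\kappa\|S\|\le\frac{\|F\|}{2\sqrt\tau\Lambda}+\frac12\|S-F\|. \tag{10}$$

*Step 4: the remaining frequencies.* For $k\notin\mathcal I$, we have $|U_k|\le4|Y^0_k|+4|Y_k-Y_k^0|$. By (7) and (9),
$$\|\Pi_{(\Lambda,\Lambda']}AU\|\le4\|\Pi_{>\Lambda}F\|+\Lambda'(b+4\delta)\le4\|\Pi_{>\Lambda}F\|+12\mathcal B+36\Lambda\varepsilon. \tag{11}$$
Finally, write
$$S-F=\Pi_{\le\Lambda'}(S-AU)+\Pi_{\le\Lambda}A(U-Y^0)+\Pi_{(\Lambda,\Lambda']}AU-\Pi_{>\Lambda}F+\Pi_{>\Lambda'}S.$$
Each of the first two terms has norm at most $\Lambda\varepsilon$. With (10) and (11), this yields $\|S-F\|\le50\mathcal B+\frac12\|S-F\|$, which is (3). $\square$

**Proof of (b).** Choose $(U,S)\in\mathcal M_p$ with $\operatorname{rank}U<p$ and loss below $\ell$. Replace $S$ by $SQ$, where $Q$ is the orthogonal projection onto $\operatorname{ran}U^*$. This does not enlarge the range of $S$, and it replaces the residual by $(AU-S)Q$. We may therefore assume $\operatorname{ran}S^*\subset\operatorname{ran}U^*$.

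We claim that there are fixed vectors $\beta\ne0$ and $\beta'$ such that
$$\big(U+t\,\phi_k\otimes\beta,\ \ S+t\,\phi_k\otimes(a_k\beta+\beta')\big) \tag{12}$$
lies in $\mathcal M_p$ for all $k$ and $t$.

If $\operatorname{ran}S\subset\operatorname{ran}U$, one dimension is free. Take any $\beta\neq0$ and $\beta'=0$.

Otherwise, choose $w_1\perp\operatorname{ran}U$ with $\beta:=S^*w_1\ne0$, and choose $w_0$ with $U^*w_0=\beta$. Applying $I+t\,\phi_k\otimes(w_0+a_kw_1)$ to both $U$ and $S$ produces (12) with $\beta'=S^*w_0$. This proves the claim.

Now take $t=a_k^{-1/2}$ and let $k\to\infty$. Both $U$ and $AU-S$ change by $O(t)$, so the loss is eventually below $\ell$. The norm of the second component of (12) tends to infinity. $\square$

**Proof of (c).** Start from any admissible pair with loss below $\ell$, and arrange $\operatorname{ran}S^*\subset\operatorname{ran}U^*$ as above. Choose $\beta\ne0$ in $\operatorname{ran}S^*$ if $S\ne0$, in $\operatorname{ran}U^*$ if $S=0$ and $U\ne0$, and arbitrarily if both vanish. With $\beta'=0$, the pair (12) respects both rank constraints. The same limit finishes the proof. $\square$

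### A.2 Proof of Theorem 2

The next two lemmas hold for any data with $\|AY\|<\infty$.

**Lemma 2.** *The infima $\mathcal L_*$ and $\mathcal L_\sharp$ are attained. Every minimizer of $\mathcal L$ on $\mathcal M_p$ satisfies $\ell_k\le|Y_k|^2$ for all $k$.*

*Proof.* Setting $U_k=S_k=0$ in every mode with $\ell_k>|Y_k|^2$ preserves the rank constraints. If there is such a mode, it strictly lowers the loss. This proves the second assertion.

After this operation, $\|AU\|\le2\|AY\|$ and $\|AU-S\|\le\|Y\|/\sqrt\tau$. Each infimum therefore has a minimizing sequence that converges weakly in $\mathcal X$. The rank constraints pass to the limit, since they state that certain finite minors vanish. The loss is convex and continuous on $\mathcal X$, hence weakly lower semicontinuous. $\square$

Below, a *minimizer* means a minimizer of $\mathcal L$ on $\mathcal M_p$. A *trunk space* of $(U,S)$ is a $p$-dimensional subspace of $H$ that contains both ranges. By Lemma 2, $\mathcal L_*=\mathcal L_\sharp$ if and only if some minimizer has $\operatorname{rank}U<p$.

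**Lemma 3.** *If $(U,S)$ is a minimizer with trunk space $V$, then $Yq\perp V$ for every $q\in\ker U$.*

*Proof.* Let $|q|=1$. We have $Sq=0$, since otherwise replacing $S$ by $S(I-q\otimes q)$ would lower the loss.

Fix $v\in V$. This vector need not lie in $D(A)$, so we truncate with $\Pi=\Pi_{\le\Lambda}$. The pair $(\Pi(U+t\,v\otimes q),\Pi S)$ lies in $\mathcal M_p$. Because $Uq=Sq=0$, its loss is at most
$$\mathcal L_*+\|\Pi_{>\Lambda}Y\|^2-2t\langle\Pi v,Yq\rangle+t^2(1+\tau\Lambda^2)\|v\|^2.$$
This expression is at least $\mathcal L_*$ for every real $t$. Hence
$$\langle\Pi v,Yq\rangle^2\le(1+\tau\Lambda^2)\|v\|^2\|\Pi_{>\Lambda}Y\|^2\le(\Lambda^{-2}+\tau)\|v\|^2\|\Pi_{>\Lambda}AY\|^2.$$
The right side tends to zero as $\Lambda\to\infty$. $\square$

**Proof of (a) and (c).** Part (a) holds because $\operatorname{rank}U\le N<p$ for every pair.

For (c), the map $Y^*:v\mapsto\langle f,A^{-1}v\rangle\in L^2(\mu)$ is injective, since the covariance is injective. Lemma 3 gives $Y^*V\subset(\ker U)^\perp$ for every minimizer. Thus $\operatorname{rank}U\ge\dim V=p$. $\square$

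**Proof of (b).** We use two standard results. By Alexandrov's theorem, a finite convex function on a Euclidean space has a second-order Taylor expansion almost everywhere (Evans & Gariepy, 1992, Section 6.4). Also, a projection of a Borel subset of a product of Polish spaces is universally measurable (Kechris, 1995, Theorem 21.10). The exceptional sets below are such projections, because $\mathcal L_*$ is continuous in $Y$. We may therefore apply Fubini's theorem to them.

*Step 1: finite-dimensional slices.* Let $\Sigma$ be the covariance of $\mu$. The measurements have the injective covariance $A^{-1}\Sigma A^{-1}$. It has an orthonormal eigenbasis, which lies in $D(A)$. Let $J:H\to\mathbb R^m$ give the first $m$ coordinates in this basis, and write
$$Y=Y_\circ+J^*z,\qquad z=JY\in\mathbb R^{m\times N}.$$
The matrix $z$ has a density and is independent of $Y_\circ$. Any given finite-dimensional subspace of $H$ is mapped injectively by $J$ once $m$ is large.

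Fix $m$, $Y_\circ$ and $n<p$. It suffices to prove that the following set is Lebesgue null:
$$Z=\{z:\ \text{some minimizer has }\operatorname{rank}U=n\text{ and a trunk space on which }J\text{ is injective}\}.$$
We write $\mathcal L_z$ for the loss with data $Y_z=Y_\circ+J^*z$, and $|\cdot|$ for the Frobenius norm of a matrix.

*Step 2: quadratic growth.* The function
$$\psi(z)=\|Y_z\|^2-\min_{\mathcal M_p}\mathcal L_z=\max_{\mathcal M_p}\big(2\langle U,Y_z\rangle-\|U\|^2-\tau\|AU-S\|^2\big)$$
is convex and satisfies $0\le\psi(z)\le\|Y_z\|^2$. For an integer $j\ge1$, let $\Gamma_j$ be the set of $z$ for which some matrix $g(z)$ satisfies
$$\psi(z+h)\le\psi(z)+2\langle g(z),h\rangle+j|h|^2\qquad\text{for all }h.$$
At such a point, $2g(z)$ is the gradient of $\psi$. Gradients of $\psi$ are locally bounded, so $\Gamma_j$ is closed. Alexandrov's theorem and the quadratic bound on $\psi$ show that $\bigcup_j\Gamma_j$ has full measure.

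For every $X=(U,S)\in\mathcal M_p$,
$$\psi(z+h)\ge\|Y_z\|^2-\mathcal L_z(X)+2\langle JU,h\rangle.$$
Combining the last two displays with $h=(JU-g(z))/j$ gives
$$\mathcal L_z(X)-\min_{\mathcal M_p}\mathcal L_z\ge\frac1j|JU-g(z)|^2\qquad(z\in\Gamma_j). \tag{13}$$
In particular, every minimizer at $z$ has $JU=g(z)$.

Let $X,X'$ be minimizers at $z,z'\in\Gamma_j$, and put $g=g(z)$ and $g'=g(z')$. Expanding the data term gives
$$\mathcal L_{z'}(X)-\mathcal L_{z'}(X')=2\langle g'-g,z'-z\rangle-\big(\mathcal L_z(X')-\mathcal L_z(X)\big).$$
By (13),
$$0\le\mathcal L_{z'}(X)-\mathcal L_{z'}(X')\le2\langle g'-g,z'-z\rangle-\frac1j|g'-g|^2. \tag{14}$$
Thus $g$ is $2j$-Lipschitz on $\Gamma_j$.

*Step 3: perturbations that stay in $Z$.* Suppose that $Z$ has positive measure. Choose $j$ and a compact set $K\subset Z\cap\Gamma_j$ of positive measure. On $K$, the matrix $g(z)$ has rank $n$, and its nonzero singular values are at least some $c>0$. Let $P_z$ and $Q_z$ be the orthogonal projections onto $(\operatorname{ran}g(z))^\perp$ and $\ker g(z)$. They depend smoothly on a matrix of constant rank, so they are Lipschitz on $K$.

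For each of the $mN$ matrix units $\mathsf E$, consider the map
$$z\longmapsto z+tP_z\mathsf EQ_z\qquad(z\in K).$$
For small $t>0$, it is injective with a $2$-Lipschitz inverse, and its image lies in the closed $t$-neighborhood $K^t$ of $K$. The points that it sends outside $K$ therefore have measure at most $2^{mN}\operatorname{vol}(K^t\setminus K)$. This tends to zero with $t$, because $K$ is compact. Consequently, there are $t\in(0,c/j)$ and $z\in K$ such that
$$z+tP_z\mathsf EQ_z\in K\qquad\text{for every matrix unit }\mathsf E.$$

*Step 4: contradiction.* At this $z$, take a minimizer $X=(U,S)$ and a trunk space $V$ as in the definition of $Z$. Put $h=tP_z\mathsf EQ_z$ and $z'=z+h$.

The row and column spaces of $h$ are orthogonal to those of $g=g(z)$, and $\|jh\|_{op}<c$. By the Eckart–Young theorem, $g$ is a best approximation of $g+jh$ among matrices of rank at most $n$. Since $g'=g(z')$ has rank $n$, we get $|g+jh-g'|^2\ge|jh|^2$, that is,
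$$2\langle g'-g,h\rangle\le\frac1j|g'-g|^2.$$
By (14), the same pair $X$ is also a minimizer at $z'$.

Since $n<p\le N$, there is a nonzero $q\in\ker U=\ker g$. Apply Lemma 3 to $X$ at both $z$ and $z'$, and subtract. This gives $P_z\mathsf Eq\perp JV$ for every $\mathsf E$. The vectors $\mathsf Eq$ span $\mathbb R^m$, so $JV\subset\operatorname{ran}g$. But $\dim JV=p>n=\operatorname{rank}g$. This contradiction shows that $Z$ is null. Hence $\mathcal L_*<\mathcal L_\sharp$ almost surely.

*Step 5: uniqueness.* By (13), almost surely all minimizers have the same $JU$ for every $m$, and hence the same $U$. Its rank is $p$, so $S$ takes values in $\operatorname{ran}U$. Minimality then forces $S=PAU$, where $P$ projects onto $\operatorname{ran}U$. $\square$

### A.3 Proof of Proposition 1

Existence is part of Lemma 2. Let $w_k=a_k^2+1/\tau$, a nondecreasing sequence. Since
$$S_k-F_k=a_k(U_k-Y_k)-(a_kU_k-S_k),$$
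the Cauchy–Schwarz inequality gives $|S_k-F_k|^2\le w_k\ell_k$.

For a minimizer, (1) gives
$$\sum_{k\le p}\ell_k\le\sum_{k>p}(|Y_k|^2-\ell_k).$$
Every term on the right is nonnegative by Lemma 2. Hence
$$\sum_{k\le p}w_k\ell_k\le w_p\sum_{k>p}(|Y_k|^2-\ell_k)\le\sum_{k>p}w_k(|Y_k|^2-\ell_k).$$
It follows that $\|S-F\|^2\le\sum_{k>p}w_k|F_k|^2/a_k^2$, which implies (5).

For (6), apply (3) with $\delta=0$ and $\Lambda=a_p$. Both $\|\Pi_{>a_p}F\|$ and, by (1), $a_p\varepsilon$ are at most $(\sum_{k\ge p}|F_k|^2)^{1/2}$. $\square$

### A.4 Proof of Proposition 2

For $\ell>\mathcal L_\sharp$, the proof of Theorem 1(b) applies unchanged.

Let $\gamma=\mathcal L_\sharp-\ell>0$, and let $(U,S)\in\mathcal M_p$ have loss at most $\ell$. Then $U$ has rank $p$, so $S=UM$ for an $N\times N$ matrix $M$ with range in $(\ker U)^\perp$. We first bound $M$.

For a unit vector $q\in(\ker U)^\perp$, put $Q=I-q\otimes q$. The pair $(UQ,SQ)$ has $\operatorname{rank}UQ<p$ and loss at most $\ell+2\langle Uq,Yq\rangle$. Therefore $\langle Uq,Yq\rangle\ge\gamma/2$.

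We also have $\|\mathbf 1_{\Omega_m}U\|\le C_0:=\|Y\|+\sqrt\ell$. Fix $Y'$ with columns in $C_c^\infty(\Omega_m)$ and $\|Y-Y'\|\le\gamma/(4C_0)$. Then $\langle Uq,Y'q\rangle\ge\gamma/4$ for all such $q$. If $M\ne0$, choose unit vectors $e,q$ with $Me=\|M\|_{op}\,q$. Since $AY'q$ is supported in $\Omega_m$,
$$\frac\gamma4\|M\|_{op}\le\langle Se,Y'q\rangle=\langle Ue,AY'q\rangle-\langle(AU-S)e,Y'q\rangle\le C_0\|AY'\|+\sqrt{\ell/\tau}\,\|Y'\|.$$
Thus $M$ is bounded uniformly on the sublevel set.

Suppose that $\|U^{(n)}\|\to\infty$ along a sequence in this set, with matrices $M^{(n)}$. Then $W^{(n)}=U^{(n)}/\|U^{(n)}\|$ satisfies
$$AW^{(n)}-W^{(n)}M^{(n)}\to0,\qquad \mathbf 1_{\Omega_m}W^{(n)}\to0.$$
Since $A^{-1}$ is compact, a subsequence of $(W^{(n)},M^{(n)})$ converges to some $(W,M)$. The limit satisfies $\|W\|=1$ and $AW=WM$, and $W$ vanishes on $\Omega_m$. The system $(1-\Delta)W=WM$ is elliptic with constant coefficients, so $W$ is real analytic in $\Omega$. As $\Omega$ is connected, $W=0$, a contradiction. Hence $U$ and $S=UM$ are bounded.

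For the last assertion, the pair $(Y^0,F)$ lies in $\mathcal M_p$ and has zero loss. The range of $Y^0$ consists of analytic functions, so $Y=\mathbf 1_{\Omega_m}Y^0$ has rank $p$. By the Eckart–Young theorem, $\mathcal L_\sharp\ge\sigma_p(Y)^2>0$.

Let $\mathcal L(U^{(n)},S^{(n)})\to0$. By the bounds above, every subsequence has a further subsequence along which $U^{(n)}\to U$ and $M^{(n)}\to M$, with $AU=UM$. The columns of $U$ are analytic and agree with those of $Y^0$ on $\Omega_m$, so $U=Y^0$. Along this subsequence, $S^{(n)}\to UM=AY^0=F$. The whole sequence therefore converges to $F$. $\square$
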